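# The Pass Barrier: Lower Bounds for Exact Flows with Exponentially Large Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for randomized algorithms that solve flow problems exactly in $p$ passes over the arcs of an $n$-vertex network. Capacities and costs may be exponentially large, but each is an integer written in floating point with $O(\log n)$ bits. For $p\le n/(2\log^7 n)$, the minimum-cost flow problem requires $\Omega(n^2/(p\log^6 n))$ bits of memory, even without parallel arcs, and the maximum flow problem requires $\Omega(n^2/(p^2\log^8 n))$ bits. With nearly linear memory, the two problems therefore need about $n$ and $\sqrt n$ passes, up to logarithmic factors. The best previous bound for either was about $n^{1/3}$. The bounds come from two-party communication, where our result for minimum-cost flows is optimal up to logarithmic factors for every number of rounds up to $n/\log^7 n$.

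Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]; G.2.2 [**Discrete Mathematics**]

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Communication complexity, maximum flows, minimum-cost flows, streaming

## 1. Introduction

Fast flow algorithms make a small number of sweeps over the network. Goldberg and Rao [1998] showed that $O(\min(n^{2/3},m^{1/2})\log U)$ blocking flow computations give a maximum flow in a network with $n$ vertices, $m$ arcs, and integral capacities at most $U$. They asked whether the dependence on $U$ can be removed, and whether their results extend to minimum-cost flows.

For polynomially bounded integers, both problems can now be solved in almost linear time [Chen et al. 2025; Wice 2026]. Strongly polynomial bounds remain much larger [Orlin 1993; 2013; Dadush et al. 2025; Karczmarz and Pilarski 2026]. Small numbers help in other models too. If two players share the arcs and the data are polynomially bounded, then $O^*(\sqrt n)$ interior-point iterations and $O^*(n^{3/2})$ bits of communication suffice [Gholizadeh and Jiang 2025; van den Brand et al. 2026]. Here $O^*$ and $\Omega^*$ hide powers of $\log n$.

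We ask how many sweeps are needed when the numbers may be large and the algorithm cannot store the network. Assadi et al. [2019] proved the first polynomial lower bound, and Assadi et al. [2024] improved it. Table I lists these results and ours.

TABLE I. LOWER BOUNDS FOR NETWORKS WITH EXPONENTIALLY LARGE DATA.

| Reference | Problem | Bits for $p$ passes | Passes for $O^*(n)$ bits |
|---|---|---|---|
| [Assadi et al. 2019] | maximum flow | $n^2/p^5$ | $n^{1/5}$ |
| [Assadi et al. 2024] | maximum flow | $n^2/p^3$ | $n^{1/3}$ |
| this paper | maximum flow | $n^2/p^2$ | $n^{1/2}$ |
| this paper | minimum-cost flow | $n^2/p$ | $n$ |

NOTE: Logarithmic factors are omitted. Our memory bounds assume $p\le n/(2\log^7 n)$.

Our main result is the last line. It follows from a statement about two players who share a minimum-cost flow instance with $O(\log n)$-bit floating-point data. Even with $n/\log^7 n$ rounds, they must exchange $\Omega^*(n^2)$ bits, so they can do little better than to send the whole network in one message. In this model, the efficiency of the protocols above cannot be kept once the numbers are large. If parallel arcs are allowed, nearly $n$ passes are needed for any fixed polynomial amount of memory.

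The proofs have two new ingredients. The first is a chain of table lookups. In ordinary pointer chasing, players save rounds by following pointers from sampled places in the middle of the chain [Nisan and Wigderson 1993]. Our chain has far more states than its tables have entries, which makes such guesses useless.

The second ingredient performs each lookup with few new vertices. One vertex potential represents an entire address. All lookups share one set of vertices, at decreasing cost scales, and a lookup uses up only $O(\log n)$ of the shared vertices.

We also rely on several earlier ideas. The chain is built from tabulation hashing [Zobrist 1970; Carter and Wegman 1979]. Chung et al. [2020] use a chain of data-dependent accesses for a round lower bound in the random oracle model. We pass from queries to communication by a theorem of Chattopadhyay et al. [2021]. Simulating a circuit with geometrically decreasing capacities is due to Goldschlager et al. [1982], and the earlier pass bounds use such capacities as well. To represent negation we use skew-symmetric networks [Goldberg and Karzanov 2004].

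Our results do not bound running time on a random-access machine, so they do not settle the questions of Goldberg and Rao as originally posed. They also give no polynomial pass bound for polynomially bounded data.

Section 2 gives definitions and Section 3 analyzes the chain. Sections 4 and 5 encode it by maximum flows and by minimum-cost flows. Section 6 removes parallel arcs. Section 7 derives the bounds, Section 8 gives further consequences, and Section 9 lists open problems.

## 2. Background

Logarithms are base two, $x^+=\max(x,0)$, and $n$ is sufficiently large. An integer is *short* if it has the form $\alpha 2^e$, where $\alpha$ and $e\ge0$ are integers of magnitude $n^{O(1)}$. All capacities and costs in this paper are short, so an arc is described by $O(\log n)$ bits. A network is *simple* if it has no loops or parallel arcs. A simple directed network may contain opposite arcs.

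We use the circulation form of the minimum-cost flow problem, with capacities $u$ and costs $c$. For a *potential* $z:V\to\mathbf R$, let

$$\Psi(z)=\sum_{a=(i,j)}u(a)\,\bigl(z(j)-z(i)-c(a)\bigr)^+ .$$

By linear programming duality, the minimum cost of a circulation is $-\min_z\Psi(z)$. Suppose $z$ minimizes $\Psi$. Then every optimal circulation saturates the arcs with $z(j)-z(i)>c(a)$ and is zero on those with $z(j)-z(i)<c(a)$.

In a *protocol*, Alice and Bob each hold some of the arcs. They share random bits and have unlimited computing power. A *round* is one message. An algorithm that makes $p$ passes with $S$ bits of memory gives a protocol with $2p$ rounds and $O(pS)$ bits: list Alice's arcs before Bob's, and send the memory contents at each changeover.

Let $F:\{0,1\}^\nu\to\{0,1\}$, where $\nu\ge2$. In the problem $F\circ\mathrm{IP}_\beta$, each player has $\nu$ strings of $\beta$ bits. The $i$th argument of $F$ is the inner product, modulo two, of their $i$th strings. A *batch* is a set of queries chosen before any of them is answered. We use the following special case of the round-preserving randomized lifting theorem.

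THEOREM 2.1 [CHATTOPADHYAY ET AL. 2021]. *There is a constant $\gamma$ for which the following holds, with $\beta=\lceil\gamma\log\nu\rceil$. Suppose a protocol with $R$ rounds and $C$ bits computes $F\circ\mathrm{IP}_\beta$ with error probability at most $0.35$. Then a randomized algorithm computes $F$ with error probability at most $0.4$ by querying at most $\gamma(C/\beta+1)$ input bits in at most $\gamma R$ batches.*

## 3. Chained Lookups

Fix integers $k\ge4$ and $b\ge1$. Let

$$N=2^b,\qquad \tau=\lceil5\log k\rceil+10,\qquad M=N^\tau .$$

A *state* $\sigma$ is a string of $\tau$ characters $\sigma[1],\dots,\sigma[\tau]$, each of $b$ bits. There are $M$ states.

The input has $k$ *layers*. Layer $i$ consists of tables $f_{i,1},\dots,f_{i,\tau}$, each of which maps the $N$ characters to states. It defines the map

$$h_i(\sigma)=f_{i,1}(\sigma[1])\oplus\dots\oplus f_{i,\tau}(\sigma[\tau]).$$

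Let $\sigma_1$ be the zero state and let $\sigma_{i+1}=h_i(\sigma_i)$. The function CHAIN returns the first bit of $\sigma_{k+1}$.

LEMMA 3.1. *Suppose the table entries are independent and uniform. An algorithm that queries at most $kN/8$ entries in at most $k/2$ batches computes CHAIN with probability less than $0.6$.*

PROOF. We may assume that the algorithm is deterministic.

We first bound collisions. For $2\le i\le j\le k+1$, let $\phi_{ij}=h_{j-1}\circ\dots\circ h_i$, which is the identity if $i=j$. For fixed tables, let $\pi_{ij}$ be the probability that $\phi_{ij}$ agrees on two independent uniform states. A random layer sends two distinct states to independent uniform states, so $\mathbf E\pi_{ij}\le k/M$. Thus $Z=M\sum_{i,j}\pi_{ij}$ has expectation at most $k^3$. By the Cauchy–Schwarz inequality, every set $K$ of states satisfies

$$\Pr_\sigma[\phi_{ij}(\sigma)\in K]\le\sqrt{|K|\pi_{ij}}\le\sqrt{Z|K|/M}.\tag{1}$$

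A state is *covered* in a layer if all $\tau$ entries that it uses there have been queried. A layer is *heavy* if more than $N/2$ of its entries have been queried, and *light* otherwise. At most $k/4$ layers ever become heavy. In a light layer, at most $2^{-\tau}M$ states are covered.

The *frontier* is the least $i$ such that $\sigma_i$ is not covered in layer $i$, or $k+1$ if there is no such $i$. The answers received so far determine the frontier and its state.

Consider a batch that begins with frontier $i\le k$. Let $j$ be the first layer after $i$ that is light at the end of the batch, if one exists. Let $K$ be the set of states then covered in layer $j$. Both $j$ and $K$ are determined by the earlier answers. Call the batch *lucky* if $\sigma_j\in K$.

Some entry used by $\sigma_i$ has not yet been queried. Hence $\sigma_{i+1}$ is uniform, given the earlier answers and all layers after $i$. By (1), the batch is lucky with probability at most $\mathbf E\sqrt{2^{-\tau}Z}\le\sqrt{2^{-\tau}k^3}$. The probability that some batch is lucky is therefore at most $\sqrt{2^{-\tau}k^5}\le1/32$.

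If a batch is not lucky, every layer strictly between the old and new frontiers is heavy. So if no batch is lucky, the final frontier is at most $1+k/2+k/4\le k$.

It remains to show that the output is then hard to guess. Let $\psi_i$ be the average, over all states $\sigma$, of $(-1)^{\text{first bit of }\phi_{i,k+1}(\sigma)}$. Then $\psi_{k+1}=0$. For $i\le k$, pairwise independence in the last layer gives $\mathbf E\psi_i^2=\mathbf E\pi_{ik}\le k/M$. Hence $\mathbf E\max_i|\psi_i|\le\sqrt{k^2/M}\le1/32$.

If the final frontier is $i\le k$, then $\sigma_{i+1}$ is uniform given all answers and all later layers. Under this conditioning the algorithm is correct with probability at most $(1+|\psi_{i+1}|)/2$. Its total success probability is at most $1/2+1/64+1/32<0.6$. □

A *table circuit* is a sequence of Boolean nodes, the last of which is the output. Each input to a node is an earlier node or its negation. A node is an AND gate, an OR gate, or a *lookup*. A lookup has $\log N$ inputs, which form an address $a$, and returns the bit $T(a)$ of its own $N$-bit table $T$. Each table is given to one of the players, and the rest of the circuit is public. We represent a constant by an OR gate with no inputs, or by its negation.

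LEMMA 3.2. *Let $1\le R\le n$, and let $N$ be a power of two with $\log n\le N\le n^{O(1)}$. There is a table circuit with $O(R\log^4n)$ nodes, depth $O(R\log n)$, gates of fan-in at most two, and tables of size $N$, for which every $R$-round protocol with error probability at most $0.35$ uses $\Omega(RN)$ bits.*

PROOF. Take $k=\lceil2\gamma R\rceil+4$ and consider $\mathrm{CHAIN}\circ\mathrm{IP}_\beta$. The parameters $b$, $\tau$, and $\beta$ are all $O(\log n)$. Theorem 2.1 and Lemma 3.1 imply that $\gamma(C/\beta+1)>kN/8$. Thus $C=\Omega(RN)$.

Each of the $b\tau$ bits of $\sigma_{i+1}$ is the parity of $\tau\beta$ products of two bits. In each product, one factor belongs to Alice and the other to Bob, and both are selected by one character of $\sigma_i$. Each factor is therefore a lookup. If we compute the parities by balanced trees, a layer has $O(b\tau^2\beta)=O(\log^4n)$ nodes and depth $O(\log n)$. □

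In the next three sections, the players convert a table circuit into a network without communicating. Arcs that depend on a table are built by its owner, and Alice builds the rest. All circuits and tables have size $n^{O(1)}$, and $w\ge2$ denotes a power of two.

## 4. Maximum Flows

LEMMA 4.1. *A table circuit with $J$ nodes, depth $D$, and tables of size $w^2$ can be converted into a simple undirected network with $O(Jw)$ vertices, short capacities, and $\log U=O(D\log(Jw))$. The maximum flow value is odd if and only if the circuit outputs one.*

PROOF. First we eliminate lookups. View a table as a $w\times w$ matrix. For each row, create an AND gate that tests whether the first half of the address names that row. For each column, take the OR of the row gates whose entry in that column is one. Then take the AND of this gate with the literals that test whether the second half of the address names that column. The OR of these last gates is the value of the lookup. This uses $3w+1$ gates, and only the wires from rows to columns depend on the table.

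Next we eliminate negations. Give every gate a twin that computes its complement by De Morgan's laws. Assign depths as if all tables consisted of ones, so that depths are public. Let $H=O(D)$ be the depth of the output, and discard any deeper gates.

The network has a source $s$, a sink $t$, and one vertex for each gate. Let $B$ be the least power of two that is at least twice the number of vertices. Consider a gate $g$ of depth $i$ with $d$ distinct inputs. It is true when at least $\theta$ inputs are true, where $\theta=d$ for AND and $\theta=1$ for OR. Let $\omega=B^{H+1-i}$. Join $g$

- to each input by an edge of capacity $\omega$,
- to $s$ by an edge of capacity $(d+2)\omega$, and
- to $t$ by an edge of capacity $(2\theta+1)\omega$.

Finally, add one to the capacity of the edge from the output to $t$.

We claim that the source side of a minimum cut contains exactly the true gates. Otherwise, take a misplaced gate $g$ of least depth, and suppose $\kappa$ of its inputs are true. Its inputs are correctly placed. The edges listed above contribute $(d-\kappa+2\theta+1)\omega$ if $g$ is on the source side and $(\kappa+d+2)\omega$ otherwise. The difference is $(2\theta-1-2\kappa)\omega$, so moving $g$ to its correct side saves at least $\omega$ on these edges.

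Each edge from $g$ to a deeper gate has capacity at most $\omega/B$. Together with the added unit, these edges lose less than $\omega$. Thus the cut was not minimum, which proves the claim.

The edge from the output to $t$ is the only edge of odd capacity, and it is cut exactly when the output is true. □

## 5. Minimum-Cost Flows

A lookup in Section 4 uses about $\sqrt N$ vertices. With costs, and for now with parallel arcs, $O(\log N)$ vertices suffice. We describe the construction in terms of potentials.

A *variable* $v$ takes a real value $y(v)$. A *literal* is $v$ or $-v$, where $y(-v)=-y(v)$. For literals $v,v'$ and an integer $c$, define the *term*

$$[v,v',c]=\bigl(y(v)-y(v')-c\bigr)^+ .$$

A *level* is a sum of terms with positive integer weights. A *program* is a sequence of levels $\Phi_1,\dots,\Phi_H$. Let $P_0$ be the set of all assignments $y$, and let $P_j$ be the set of minimizers of $\Phi_j$ over $P_{j-1}$. The members of $P_H$ are the *solutions*. As we append levels, we call a variable *pinned* if it is constant on the current set $P_j$.

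The network of a program has one vertex for each literal. Let $B=n^{O(1)}$ be a public power of two that exceeds twice the total weight of every level. A term $[v,v',c]$ of weight $\omega$ in level $j$ gives the two arcs $(v',v)$ and $(-v,-v')$. Each has cost $c$ and capacity $\omega B^{H-j}$. If these two arcs coincide, we merge them.

LEMMA 5.1. *Every solution $y$, regarded as a potential on the literals, minimizes $\Psi$.*

PROOF. Write $\Psi=\sum_jB^{H-j}\Psi_j$, where $\Psi_j$ accounts for the arcs of level $j$. Then $\Psi_j(y)=2\Phi_j(y)$. For any potential $z$, let $\bar z(v)=(z(v)-z(-v))/2$. Convexity gives $\Psi_j(z)\ge2\Phi_j(\bar z)$. It follows that $y$ minimizes the vector $(\Psi_1,\dots,\Psi_H)$ lexicographically over all potentials.

Fix a vertex set $X$. Consider the one-sided derivatives of $\Psi_1,\dots,\Psi_H$ at $y$ in the direction of the indicator of $X$. They are integers of absolute value less than $B$. Since the functions are piecewise linear, the first nonzero derivative, if there is one, is positive. Hence the derivative of $\Psi$ in this direction is nonnegative.

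Up to an additive constant, any direction is a nonnegative combination of indicators of nested sets. Across a fixed arc, no two of these indicators change in opposite senses. So the derivative of $\Psi$ in that direction is the same combination of their derivatives, and is nonnegative. Since $\Psi$ is convex, $y$ is a minimizer. □

We build programs from three pieces. A *ground* is a new variable $o$, pinned at zero by the level $[o,-o,0]+[-o,o,0]$. Every program begins with one, and $o$ refers to this first ground. A *clamp* is the sum

$$\mathrm{clamp}(v,v',\epsilon)=[v,v',\epsilon]+[v',v,\epsilon],$$

which vanishes exactly when $|y(v)-y(v')|\le\epsilon$.

The third piece is a *switch*. It has a new variable $v$, a pinned *base* $v_0$, a *step* $\epsilon>0$, an integer *threshold* $\theta\ge1$, and a list of *inputs* $(v_i,c_i)$. It consists of the two levels

$$\mathrm{clamp}(v,v_0,\epsilon)\qquad\text{and}\qquad(2\theta-1)[v,-o,-L]+\sum_i2[v_i,v,c_i],$$

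where $L\ge|y(v_0)|+\epsilon$. An input is *high* if $v_i$ is pinned and $y(v_i)-c_i\ge y(v_0)+\epsilon$. It is *low* if $y(v_i)-c_i\le y(v_0)-\epsilon$ throughout the current set of minimizers.

LEMMA 5.2. *Suppose every input is high or low. The switch pins $v$ at $y(v_0)+\epsilon$ if at least $\theta$ inputs are high, and at $y(v_0)-\epsilon$ otherwise. It places no new restriction on any other variable.*

PROOF. The first level confines $y(v)$ to within $\epsilon$ of $y(v_0)$. In this range, the terms of the low inputs vanish. If $\kappa$ inputs are high, the second level equals a constant plus $(2\theta-1-2\kappa)y(v)$. □

A network with a designated arc *reports* the bit one if that arc is saturated in every optimal circulation and the minimum cost is $2$ modulo $4$. It reports zero if the arc is empty in every optimal circulation and the minimum cost is $0$ modulo $4$.

LEMMA 5.3. *A table circuit with $J$ nodes, gates of fan-in at most two, and tables of size $w$ can be converted into a network that reports its output. The network has short data, $O(J\log w)$ vertices, and $O(Jw)$ arcs, some of them parallel.*

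PROOF. Give node $i$ the scale

$$\delta_i=8(8w)^{J-i},\tag{2}$$

and let $L=2w\delta_1$. We represent node $i$ by a variable pinned at $\delta_i/8$ if the node is true and at $-\delta_i/8$ if it is false. Its negation is represented by the opposite literal. Write $\delta=\delta_i$. The variables of all earlier nodes have absolute value at least $w\delta$.

*Gates.* A gate is a switch with base $o$, step $\delta/8$, and an input $(v,0)$ for each of its distinct input literals $v$. The threshold is one for OR and the number of inputs for AND.

*Addresses.* Suppose a lookup has address $a=\sum_l2^la_l$. Start with $x_0=o$. Let $x_{l+1}$ be a switch with base $x_l$, step $2^l\delta$, threshold one, and the literal for $a_l$ as its only input, with offset zero. Lemma 5.2 applies because $|y(x_l)|+2^l\delta<w\delta$. The last of these variables, which we call $x$, is pinned at $\xi_a$, where

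$$\xi_j=(2j-w+1)\delta .$$

*Tables.* The result of the lookup is a switch with base $o$ and step $\delta/8$. For every $j$ with $T(j)=1$, it has the two inputs $(x,\xi_j-\delta)$ and $(-x,-\xi_j-\delta)$. After subtracting the offsets, their values are $\delta+2(a-j)\delta$ and $\delta-2(a-j)\delta$. Both are high if $j=a$. Otherwise one is high and the other is low. So the threshold $|T^{-1}(1)|+1$ gives $T(a)$.

*Output.* The output variable $v$ is pinned at $1$ or $-1$. Add a new ground $o'$ and a last level $[v,o',0]$, and designate the arc $(o',v)$. By Lemma 5.1 and complementary slackness, this arc is saturated or empty as required.

The program has an integral solution $y$, and the minimum cost is $-2\sum_jB^{H-j}\Phi_j(y)$. Since $B$ is even, this is congruent to $2\Phi_H(y)$ modulo $4$, and $\Phi_H(y)$ is the output bit. Every cost and capacity is a polynomially bounded integer times a power of two with polynomially bounded exponent. □

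## 6. Removing Parallel Arcs

Subdividing the parallel arcs would cost $\Theta(w)$ vertices per lookup. Instead we use $w$ variables $r_0,\dots,r_{w-1}$, called *rows*, which all lookups share. A row that has been pinned is of no further use. We must therefore select one row while leaving the others free.

A *probe* has an address $a$ and a table $T$ of size $w$. If row $a$ is unused, the probe *succeeds*: it marks the row as used and returns $T(a)$. Otherwise it *fails* and returns zero.

LEMMA 6.1. *A circuit of $J$ gates and probes can be converted into a simple network that reports its output. The network has short data and $2w+O(J\log w)$ vertices.*

PROOF. We use the scales (2), and we treat gates, addresses, and the output as in Lemma 5.3. That treatment of gates allows any fan-in. After the first ground, we add the level $\sum_j\mathrm{clamp}(r_j,o,\delta_1)$. We maintain the following property before node $i$.

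*Row invariant. A row used by an earlier node $i'$ is pinned at $\delta_{i'}$. The unused rows range independently over an interval $[-\rho,\rho]$ with $\delta_i\le\rho\le\delta_1$. All other variables introduced so far are pinned.*

Gates preserve the invariant by Lemma 5.2. Suppose node $i$ is the $q$th probe, and write $\delta=\delta_i$. First construct the variable $x$ pinned at $\xi_a$. Then add the level

$$\sum_{j=0}^{w-1}\Bigl([x,r_j,\xi_j-\delta]+[-x,r_j,-\xi_j-\delta]+[r_j,x,-L]\Bigr).\tag{3}$$

Let $d_j=2|a-j|\delta$. The argument of the third term is nonnegative, since $L=2w\delta_1$. Up to a constant, the $j$th summand is therefore the following function of $\eta=y(r_j)$:

$$(\delta+d_j-\eta)^++(\delta-d_j-\eta)^++\eta .$$

Its slope is $-1$ below $\delta-d_j$, zero between $\delta-d_j$ and $\delta+d_j$, and $1$ above. So if row $a$ is unused, it becomes pinned at $\delta$. Every other unused row remains free on an interval containing $[-\delta,\delta]$.

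Now introduce a new ground $o'$ and add the level $\sum_j\mathrm{clamp}(r_j,o',\delta/8)$. The pinned rows contribute a constant. The unused rows now range exactly over $[-\delta/8,\delta/8]$, which restores the invariant.

To read the table, we use a switch with base $o$ and step $\delta/8$. Row $j$ supplies the input $(r_j,\delta/2)$ if $T(j)=1$ and $(r_j,2\delta)$ if $T(j)=0$. These inputs behave as follows.

- An unused row is low.
- A row used by an earlier probe is high, because its value is at least $8w\delta$.
- A row used by the present probe is high if $T(a)=1$ and low otherwise.

For each earlier probe, we will have a *flag* pinned at a positive value if that probe succeeded and at a negative value otherwise. We give the switch the negations of these flags as further inputs, with offset zero. Each earlier probe then contributes exactly one high input: its row if it succeeded, and its negated flag if it failed. With threshold $q$, the switch returns the value of the present probe. A second switch, identical except that its table consists of ones, gives the flag of the present probe.

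We check that the network is simple. The terms of a switch contain its new variable with a plus sign and have distinct ordered pairs of literals. The same is true, with a row in place of that variable, of the terms in (3) and of the row clamps. The mirror arcs contain the opposite literal. Each probe has its own $x$, $o'$, and switches. So the only coincident arcs are those of a ground term, and these are merged.

Setting the unused rows to zero gives an integral solution. The network therefore reports the output, as in Lemma 5.3. □

LEMMA 6.2. *Suppose a table circuit has $J$ nodes and tables of size $w$, where $J\lceil\log(100J)\rceil\le w/2$. Using shared random bits, the players can convert it into a simple network with short data and $2w+O(J\log^2w)$ vertices that reports its output with probability at least $0.99$.*

PROOF. Replace each lookup by the OR of $\lceil\log(100J)\rceil$ probes. For each probe choose an independent uniform mask $\mu$. The probe uses the address $a\oplus\mu$ and the table $j\mapsto T(j\oplus\mu)$. Applying the mask only negates some address inputs.

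At most half of the rows are ever used. So each probe fails with probability at most $1/2$, whatever happened earlier. A lookup is correct if at least one of its probes succeeds. Hence all lookups are correct with probability at least $0.99$. Now apply Lemma 6.1. □

## 7. Lower Bounds

In this section $1\le R\le n/\log^7n$, and protocols and algorithms may err with probability $1/3$. We pad networks to $n$ vertices with isolated vertices.

THEOREM 7.1. *An $R$-round protocol that finds the maximum flow value in simple undirected networks with short capacities uses $\Omega(n^2/(R\log^8n))$ bits. This holds even if only the parity of the value is required and $\log U=O(R\log^2n)$.*

PROOF. Apply Lemma 3.2 with $N=w^2$, and then Lemma 4.1. The network has $O(Rw\log^4n)$ vertices, so we can take $w=\Theta(n/(R\log^4n))$. The protocol uses $\Omega(Rw^2)$ bits. □

For minimum-cost circulations, the bounds below apply to each of two tasks. One is to find the minimum cost, even modulo $4$. The other is to decide whether a designated arc carries flow, given that all optimal circulations agree on that arc. Our main result is the following.

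THEOREM 7.2. *An $R$-round protocol for the minimum-cost circulation problem on simple networks with short data uses $\Omega(n^2/\log^6n)$ bits.*

PROOF. Let $w$ be the power of two in $(n/8,n/4]$. Let $d$ be the largest power of two that is at most $\epsilon n/(R\log^6n)$, for a small constant $\epsilon>0$. Then $d\ge1$ for large $n$. Apply Lemma 3.2 with $N=wd$.

Split each table into $d$ tables of size $w$. Look up the low-order address bits in each of them, and use $O(d)$ gates to select the result named by the high-order bits. The new circuit has $J=O(Rd\log^4n)=O(\epsilon n/\log^2n)$ nodes.

For small $\epsilon$, Lemma 6.2 applies and gives a network with at most $n$ vertices. A protocol for this network computes the output of the circuit with error probability at most $1/3+0.01<0.35$. It therefore uses $\Omega(Rwd)=\Omega(n^2/\log^6n)$ bits. □

Alice can send all of her arcs in $O(n^2\log n)$ bits. Thus Theorem 7.2 is optimal up to logarithmic factors throughout its range of $R$.

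THEOREM 7.3. *Let $n\le m\le n^{O(1)}$. An $R$-round protocol for the minimum-cost circulation problem on networks with short data and at most $m$ arcs, possibly parallel, uses $\Omega(m/\log^4n)$ bits.*

PROOF. Apply Lemmas 3.2 and 5.3 with $N=w=\Theta(m/(R\log^4n))$. The network has $O(R\log^5n)=o(n)$ vertices and, for a suitable constant, at most $m$ arcs. □

Setting $R=2p$ gives the bounds on memory.

COROLLARY 7.4. *Let $p\le n/(2\log^7n)$. On networks with short data, an exact $p$-pass algorithm needs*

- *$\Omega(n^2/(p^2\log^8n))$ bits for maximum flows in simple networks,*
- *$\Omega(n^2/(p\log^6n))$ bits for minimum-cost circulations in simple networks, and*
- *$\Omega(m/(p\log^4n))$ bits for minimum-cost circulations with parallel arcs, where $n\le m\le n^{O(1)}$.*

*In particular, with $O^*(n)$ bits of memory, the first problem needs $\Omega^*(\sqrt n)$ passes and the second needs $\Omega^*(n)$.*

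*Remark.* These bounds count bits. The numbers in our networks have up to $O^*(n)$ bits when written in full, so the bounds for simple networks do not exclude an algorithm that stores $O^*(n)$ full-length numbers. The bound with parallel arcs does. For any constant $\alpha\ge1$, taking $m=n^{\alpha+3}$ shows that an algorithm storing $n^\alpha$ such numbers needs $\Omega^*(n)$ passes.

## 8. Generalizations

The bounds of Goldberg and Rao contain a factor of $\log U$ in the exact case and $\log(m/\epsilon)$ in the approximate case. Theorem 7.1 shows how long such dependence must persist when memory is nearly linear.

COROLLARY 8.1. *With $O^*(n)$ bits of memory, finding the maximum flow value for short capacities at most $U$ takes $\Omega^*(\min(\sqrt n,\log U))$ passes. For unrestricted short capacities and $0<\epsilon<1/2$, approximating the value within a factor of $1+\epsilon$ takes $\Omega^*(\min(\sqrt n,\log(1/\epsilon)))$ passes.*

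PROOF. The networks used against $p$ passes have $\log U=O(p\log^2n)$, which gives the first claim. Their flow values are integers at most $nU$. An approximation with $\epsilon<1/(2nU)$ therefore determines the value, which gives the second. □

The chain also yields bounds for unweighted problems. Scan the vertices of a graph in a given order, and keep each vertex that has no neighbor already kept. The result is the *lexicographically first maximal independent set*. The previous bound for this problem was $\Omega^*(n^2/p^3)$ bits [Assadi et al. 2019; 2024].

THEOREM 8.2. *For $p\le n/(2\log^7n)$, deciding in $p$ passes whether a given vertex belongs to the lexicographically first maximal independent set requires $\Omega(n^2/(p^2\log^8n))$ bits.*

PROOF. Eliminate lookups as in Lemma 4.1, and rewrite the circuit with NOR gates. This increases the number of gates by a constant factor. Following Cook [1985], list the gates in topological order and join each to its inputs. A gate is kept exactly when it is true. The parameters are those of Theorem 7.1. □

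## 9. Concluding Remarks

Our bounds for the two flow problems differ because costs allow lookups to share their rows. We do not know whether the problems themselves differ in this way. In particular, can two players find a maximum flow with arbitrary short capacities in $O^*(\sqrt n)$ rounds of $O^*(n)$ bits each?

Our hard instances become easy once the players have enough rounds to follow the chain. It is open whether every minimum-cost flow instance with short data can be solved with subquadratic communication when rounds are unlimited.

Finally, both reductions need numbers whose length grows with the number of passes. Determining the number of passes required for polynomially bounded capacities calls for a different construction.
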